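# Sharp Margin Bounds for Shapelet-based Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for shapelet-based classifiers are stated in terms of the margin. We ask how large a margin is guaranteed when two classes of bags are at distance $\delta$. For single instances and a Gaussian kernel of fixed bandwidth, it is exponentially small in $1/\delta$. We show that it becomes polynomial once each bag consists of two or more separated instances, and we determine the exponent. With signed weights, the exponent is $(k\ell+k+1)/2$ for bags of up to $k$ instances in $\mathbb R^\ell$, and $(L+\lceil L/\ell\rceil+1)/2$ for time series of length $L$ and shapelets of length $2\le\ell<L$. We also determine the dependence on the sample size, and show that a fixed finite set of landmarks attains the same exponent as the whole feature space. Finally, we prove that every smooth function of bags of a fixed size $k\ge2$ is exactly a nonnegative mixture of Gaussian-kernel shapelet scores. Hence convex combinations also achieve polynomial margins.

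## 1 Introduction

In Multiple-Instance Learning (MIL; Dietterich et al., 1997), each example is a finite set of instances, called a bag, and only bags carry labels. In Shapelet Learning (SL; Ye and Keogh, 2009), the bag consists of the subsequences of a time series. Suehiro et al. (2020) treated both tasks with one hypothesis class. Given a kernel with feature map $\Phi$, a shapelet $u$ scores a bag by
$$h_u(B)=\max_{x\in B}\langle u,\Phi(x)\rangle,$$
and a shapelet-based classifier is a combination
$$g(B)=\sum_u w_u h_u(B).$$
They optimize the margin of $g$ by LPBoost (Demiriz et al., 2002), and they bound the generalization error in terms of that margin.

However, such a bound does not say what margin is available. We therefore ask: *if the two classes are at distance $\delta$, how large a margin does the hypothesis class guarantee?* For single instances and a smooth kernel, the answer is smaller than every power of $\delta$. One might expect bags to be harder still. We show that they are much easier.

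### 1.1 Our Contributions

Our main result determines the worst-case margin with signed weights, for every sample size, up to a factor $\delta^{-o(1)}$. For large samples and a Gaussian kernel of any fixed bandwidth, the margins are as follows.

| Input | Worst-case margin |
|---|---|
| Single instances, or series with $\ell=L$ | $\exp(-\Omega(1/\delta))$ |
| Bags of $2$ to $k$ separated instances in $\mathbb R^\ell$ | $\delta^{(k\ell+k+1)/2+o(1)}$ |
| Series with separated subsequences, $2\le \ell<L$ | $\delta^{(L+\lceil L/\ell\rceil+1)/2+o(1)}$ |

The two exponents are the same for every smooth kernel that approximates polynomials of a fixed degree well enough. In particular, the kernel need not be universal.

This has a consequence for the heuristic of Suehiro et al., who build all shapelets from a fixed number of representative instances. For ordinary kernel classifiers, such a restriction leaves most large samples inseparable. For bags, a suitable fixed set of landmarks separates every sample with the optimal exponent.

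Suehiro et al. require the weights to be nonnegative. For bags of equal size we prove an exact representation theorem under this restriction, and we determine the margin exponent within a factor of two.

### 1.2 Comparison to Related Work for MIL

Sabato and Tishby (2012), Suehiro et al. (2020) and Vardi et al. (2022) bound the sample complexity of max-pooled classes at a given margin. Our results supply the margin.

Qi et al. (2017) proved universal approximation for max pooling, using arbitrary continuous instance features and a nonlinear output function. Amir et al. (2023) showed that finitely many generic analytic features determine a multiset, which gives universality after a nonlinear output function. In our setting the output is linear, the kernel is fixed, and the norms are constrained. We know of no earlier matching margin bounds in this setting.

### 1.3 Connection between Shapelets and ReLU Networks

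For a bag of two instances, $h_u$ is a linear term plus a ReLU unit in feature space. The closest quantitative results thus concern shallow ReLU networks (Bach, 2017; Ongie et al., 2020; Mao et al., 2024). Mao et al. show that the ReLU variation space in dimension $L$ contains the Sobolev space of order $(L+3)/2$. This agrees with our exponent when two instances cover the input.

We borrow the use of Fourier slices from that literature. Random signs on cells, which give our hard samples, are a standard device in discrepancy theory (Beck and Chen, 1987). The new ingredient is the analysis of ties among many instances, including instances that share coordinates.

## 2 Preliminaries

Let $\mathcal X=[0,1]^\ell$, and let $K$ be a $C^\infty$ kernel on $\mathbb R^\ell$ with reproducing kernel Hilbert space $\mathbb H$. We write $u(x)=\langle u,\Phi(x)\rangle$, and put
$$U=\{u\in\mathbb H:\|u\|\le1\},\qquad H_U=\{h_u:u\in U\}.$$
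Derivatives of any fixed order are bounded on $\mathcal X$, uniformly over $U$.

We consider $\mathrm{conv}(H_U)$ and its signed version $\mathrm{conv}(\pm H_U)$. Signed weights are used by Chen et al. (2006) and Grabocka et al. (2014). LPBoost handles them by calling the weak learner for both the labels and their negation.

Fix $\gamma>0$. The domain $\mathcal D$ of bags is one of the following.

- **(MIL)** All $B\subset\mathcal X$ with $2\le|B|\le k$ whose instances are pairwise at least $\gamma$ apart. Put $L=k\ell$. For $\tau\in[0,1]^L$, let $B_\tau$ consist of the $k$ consecutive disjoint blocks of $\tau$ of length $\ell$.
- **(SL)** Let $2\le\ell<L$, and let $B_\tau$ consist of the $k=L-\ell+1$ contiguous subsequences of length $\ell$ of $\tau\in[0,1]^L$. We admit $\tau$ if its contiguous subsequences of length $\ell-1$ are pairwise at least $\gamma$ apart.

We take $\gamma$ small enough that the admissible $\tau$ have nonempty interior. In both cases let
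$$q=\lceil L/\ell\rceil\ge2.$$
This is the number of instances needed to cover all coordinates of $\tau$. It equals $k$ in (MIL).

A sample is *$\delta$-separated* if oppositely labeled bags have Hausdorff distance $d(A,B)\ge\delta$. Define
$$\rho^\pm(m,\delta)=\inf_S\ \sup_{g\in\mathrm{conv}(\pm H_U)}\ \min_{(B,y)\in S}y\,g(B),$$
where $S$ ranges over $\delta$-separated samples of at most $m$ bags from $\mathcal D$. Define $\rho^+(m,\delta)$ likewise with $\mathrm{conv}(H_U)$.

A finite-dimensional subspace $V\subseteq\mathbb H$ is *rich* if every monomial of degree at most $4k$ is within $\epsilon_0$ of $V$ in $C^1(\mathcal X)$. Here $\epsilon_0>0$ depends only on $\mathcal D$ and is fixed in Lemma 2.

The polynomial kernel $(1+\langle x,x'\rangle)^{4k}$ has a rich subspace. So does the Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$. Indeed, its space contains $e^{-|x|^2/2\sigma^2}p(x)$ for every polynomial $p$ (Steinwart et al., 2006), so it is dense in $C^\infty(\mathbb R^\ell)$.

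Positive constants $c,C$ may depend on $\mathcal D$, $K$ and $V$, but never on $m$, $\delta$ or the sample. We assume that $m\ge2$ and that $\delta$ is below a small constant.

## 3 Margin Bound of the Hypothesis Class

**Theorem 1.** *Suppose that $\mathbb H$ has a rich subspace $V$, and let $n=\min\{m,\delta^{-L}\}$. For every $\epsilon>0$,*
$$c\left(\frac{\delta}{n}+\sqrt{\frac{\delta^{q+1}}{n}}\right)\le\rho^\pm(m,\delta)\le C_\epsilon\,\delta^{-\epsilon}\left(\frac{\delta}{n}+\sqrt{\frac{\delta^{q+1}}{n}}\right).$$
*The lower bound uses only shapelets in $V$. The upper bound holds for every $C^\infty$ kernel and uses only bags of size $k$.*

The proof is in Appendix A. The margin decreases like $1/m$ until $m\approx\delta^{-(q-1)}$. It then decreases like $1/\sqrt m$, and it settles at $\delta^{(L+q+1)/2}$ when $m\approx\delta^{-L}$.

Intuitively, a smooth shapelet gives a nonsmooth score wherever instances tie for the maximum. A tie among $q$ instances can involve every coordinate of the input. Averaging shapelets with oscillating weights near such a tie produces a bump of width $\delta$ around a chosen bag, and the weights for different bumps are nearly orthogonal. Conversely, a local parity pattern is invisible to a shapelet unless $q$ instances nearly tie there, and such ties are rare.

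Singletons behave differently. The following observation is a simple form of a known limitation of smooth kernels (see Belkin, 2018).

**Proposition 2.** *Let $1\le j\le1/\delta$. Some $\delta$-separated sample of $j+1$ singletons has margin at most $C_j\delta^j$. For the Gaussian kernel and $j=\lfloor1/\delta\rfloor$, the margin is at most $(\delta/4\sigma^2)^{j/2}$.*

*Proof.* On singletons, $g$ is an element $u\in U$. Place the points along the first axis with spacing $\delta$ and alternating labels. The $j$-th finite difference bounds the margin by $(\delta/2)^j\sup|\partial_1^ju|$. For the Gaussian kernel, $|\partial_1^ju|^2\le(2j-1)!!\,\sigma^{-2j}\le(j/\sigma^2)^j$. ∎

**Comparison with the existing bounds.** For bounded bag size, the bound of Sabato and Tishby gives generalization error $\tilde O(1/(\rho\sqrt m))$ at sample margin $\rho$ (see Section 5 of Suehiro et al., 2020). Allowing signs at most doubles the Rademacher complexity. By Theorem 1, margin maximization therefore has error $\tilde O(\delta^{-(L+q+1)/2}/\sqrt m)$ on every distribution over $\mathcal D$ with $\delta$-separated classes. The bandwidth need not be tuned to $\delta$.

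## 4 Reduction to Finitely Many Landmarks

Suppose that all shapelets must lie in the span of $\Phi(z_1),\dots,\Phi(z_T)$ for fixed landmarks $z_i\in\mathbb R^\ell$.

**Theorem 3.** *For the Gaussian kernel, the lower bound of Theorem 1 remains valid in each of the following cases.*

1. *The landmarks form a sufficiently fine net of a fixed ball. The required fineness does not depend on $m$ or $\delta$.*
2. *The domain is (MIL), all bags have size $k$, and the landmarks are Lebesgue-almost any $T=2k(2\ell+1)+1$ points.*

The proof is in Appendix B. By the upper bound of Theorem 1, using all training instances, or all of $\mathbb H$, cannot improve the worst-case exponent.

## 5 Convex Combinations of Shapelets

Every $g\in\mathrm{conv}(H_U)$ is monotone under inclusion. It cannot classify both a positive bag and a negative bag containing it. We therefore consider bags of equal size, as is automatic in (SL). Let $\Omega$ be the set of $k$-tuples of distinct points of $\mathbb R^\ell$.

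**Theorem 4 (Representation Theorem).** *Let $K$ be Gaussian, let $k\ge2$, and let $\Omega_0\subset\Omega$ be compact. For every smooth symmetric function $G$ on $\Omega$, there is a finite nonnegative measure $W$ on $U$ such that*
$$G(x_1,\dots,x_k)=\int_U h_u(\{x_1,\dots,x_k\})\,dW(u)\qquad\text{on }\Omega_0.$$

For $k=1$ this is false, because the right-hand side is then real analytic.

**Corollary 5.** *For the Gaussian kernel and bags of size exactly $k$, we have $\rho^+(m,\delta)\ge c\,\delta^q/n$. In particular, for $m\ge\delta^{-L}$,*
$$c\,\delta^{L+q}\le\rho^+(m,\delta)\le C_\epsilon\,\delta^{(L+q+1)/2-\epsilon}.$$

Both proofs are in Appendix C.

The sign restriction has a real cost. Every $g\in\mathrm{conv}(H_U)$ satisfies $g(B_{\tau+v})+g(B_{\tau-v})-2g(B_\tau)\ge-C|v|^2$. Labeling the middle bag positive and the other two negative gives $\rho^+(3,\delta)\le C\delta^2$, whereas $\rho^\pm(3,\delta)\ge c\delta$.

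## 6 SL by MIL

In (SL), the distance between bags is comparable to the Euclidean distance between series, by Lemma 1. Theorem 1 thus describes how the shapelet length affects the worst-case margin. The exponent $(L+\lceil L/\ell\rceil+1)/2$ improves in steps as $\ell$ grows. It takes its best value $(L+3)/2$ throughout $L/2\le\ell<L$.

At $\ell=L$, Proposition 2 applies and no polynomial bound holds. Shortening a full-length shapelet by one time step therefore changes the worst-case margin from exponentially small to polynomial.

## 7 Conclusion and Future Work

We determined the worst-case margin of shapelet-based classifiers with signed weights. It is governed by the dimension of the input and the number of instances needed to cover it, and finitely many landmarks attain it.

For nonnegative weights, the exact exponent remains open between the bounds of Corollary 5. We have not tracked how the constants depend on the dimensions or on $\gamma$. Our results also concern the optimal margin, which a locally optimal weak learner need not reach.

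## Appendix A. Proof of Theorem 1

### A.1 Anchors and interpolation

**Definition 1.** The *anchors* $a_1,\dots,a_s$ of $A\in\mathcal D$ are the following instances. In (MIL), they are all instances of $A$, in a fixed order. In (SL), they are the subsequences starting at $1,\ell+1,\dots,(q-2)\ell+1$ and at $L-\ell+1$.

Thus $2\le s\le q$, and the anchors cover all coordinates. Put $r=\gamma/3$.

**Lemma 1.** *Let $A,B\in\mathcal D$. Suppose that every instance of $B$ is within $r$ of $A$, and every anchor of $A$ is within $t\le r$ of $B$. Then $d(A,B)\le\sqrt q\,t$. In (SL), the same bound holds for the distance between the series.*

*Proof.* At most one instance of $B$ is within $r$ of any given point. This proves the case (MIL).

In (SL), let the $j$-th instance of $B$ be within $r$ of the $\pi(j)$-th instance of $A$. Consecutive instances of $B$ share $\ell-1$ coordinates. So in the series of $A$, the subsequences of length $\ell-1$ starting at $\pi(j)+1$ and $\pi(j+1)$ are within $2r<\gamma$. Hence $\pi(j+1)=\pi(j)+1$, and $\pi$ is the identity. Corresponding anchors are therefore within $t$, and they cover all coordinates. ∎

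Let $\|f\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant on $\mathcal X$. Call a finite-dimensional space of smooth functions *Hermite* if it interpolates arbitrary values and gradients at any $2k$ distinct points of $\mathbb R^\ell$. The space $P$ of polynomials of degree at most $4k$ is Hermite. To treat one point, multiply an affine function by the squared distances to the others.

**Lemma 2.** *If $\epsilon_0$ is small enough, every rich space $V$ has the following properties.*

- **(P1)** *For $A,B\in\mathcal D$ and Lipschitz $f$, some $u\in V$ with $\|u\|\le C\|f\|_{\rm Lip}$ agrees with $f$ on $A\cup B$.*
- **(P2)** *For $A\in\mathcal D$, some $u_A\in V$ with $\|u_A\|\le C$ vanishes with its gradient at the anchors. It is at most $-1$ at the other instances of $A$, and at least $1$ at all points of $\mathcal X$ farther than $r$ from $A$.*

*Every Hermite space also satisfies (P1).*

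*Proof.* We begin with the last claim. The set $A\cup B$ splits into singletons and pairs, with different groups at least $\gamma/2$ apart. List one evaluation functional for each group. For each pair $\{a,x\}$, add the functional $u\mapsto(u(a)-u(x))/|a-x|$.

Every sequence of such lists has a convergent subsequence, in which a collapsing pair gives a directional derivative. By the Hermite property, the limiting functionals are linearly independent. So the lists have uniformly bounded right inverses, which is (P1).

Now let $V$ be rich, and fix a norm $|\cdot|$ on $P$. There is a linear map $J:P\to V$ with $\|Jp-p\|_{C^1}\le C\epsilon_0|p|$, where $C$ depends only on $\mathcal D$. Interpolate $f$ on $A\cup B$ by $p_1\in P$, and then interpolate $p_i-Jp_i$ by $p_{i+1}$. For small $\epsilon_0$ we have $|p_{i+1}|\le|p_i|/2$, and $J\sum_ip_i$ proves (P1). The same iteration interpolates values and gradients at the anchors.

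For (P2), take
$$p_A(x)=\prod_{j\le s}|x-a_j|^2\prod_{z\in A\setminus\{a_1,\dots,a_s\}}\big(|x-z|^2-r^2/4\big).$$
It has the required properties with $\pm c$ in place of $\pm1$. The values and gradients of $Jp_A$ at the anchors are $O(\epsilon_0)$. Remove them by subtracting some $Jp$ with $|p|=O(\epsilon_0)$, and rescale. ∎

### A.2 A bump around a bag

For a Schwartz function $F$ on $\mathbb R^s$ and $b\in[-\infty,\infty)$,
$$-\int\max(v_1,\dots,v_s,b)\,\partial_1\cdots\partial_sF(v)\,dv=\int_b^\infty F(t,\dots,t)\,dt.\tag{1}$$
To see this, write the maximum as $\int(\mathbf 1[t\ge0]-\mathbf 1[b\le t]\prod_j\mathbf 1[v_j\le t])\,dt$ and integrate in $v$ first.

Let $N=\dim V$, and let $\phi(x)$ be the orthogonal projection of $\Phi(x)$ onto $V$. Fix a smooth $\psi:V\to[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Write $\check\psi(u)=\int\psi(\zeta)e^{i\langle u,\zeta\rangle}d\zeta$.

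Let $M,R\ge1$ be parameters. Draw $\theta$ from a fixed smooth density supported in $[1,2]^{s-1}$, and put
$$\lambda=R\Big(\theta_1,\dots,\theta_{s-1},-\sum_j\theta_j\Big),\qquad\eta=\sum_{j\le s}\lambda_j\phi(a_j).$$
Then $\sum_j\lambda_j=0$ and $R\le|\lambda_j|\le2qR$. This choice requires $s\ge2$. Define
$$w_{A,\lambda}(u)=-\Big(\prod_j i\lambda_j\Big)e^{i\langle u,\eta\rangle}\check\psi(u-Mu_A),\qquad w_A=\mathbb E_\theta\, w_{A,\lambda},$$
$$G_A(B)=\mathrm{Re}\int_Vh_u(B)\,w_A(u)\,du.$$

**Lemma 3.** *There are constants $C_0,c_0,c_1>0$ with the following property. For every $\kappa>0$, there are $M$ and $R_0$ such that for all $R\ge R_0$ and $A,B\in\mathcal D$:*

- *(a) If $G_A(B)\ne0$, every anchor of $A$ is within $C_0/R$ of $B$.*
- *(b) $G_A(B)\ge-\kappa$. If $d(A,B)>\sqrt q\,C_0/R$, then also $G_A(B)\le\kappa$.*
- *(c) If $A$ and $B$ have equally many anchors, and corresponding anchors are within $c_0/R$, then $G_A(B)\ge c_1-\kappa$.*

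*Proof.* It suffices to prove the claims for each fixed $\lambda$. Constants in this proof do not depend on $M$ or $R$.

*Step 1: support.* Fix $j$ and let $t=\min\{\mathrm{dist}(a_j,B),\gamma\}$. Apply (P1) to $(t-|x-a_j|)_+$. We obtain $e\in V$ with
$$\|e\|\le C_0,\qquad e|_B=0,\qquad\langle e,\eta\rangle=\lambda_jt.\tag{2}$$
The Fourier transform of $w_{A,\lambda}$ is smooth and supported in the unit ball around $\eta$. If $Rt>C_0$, then $\langle e,\cdot\rangle$ has no zero on that ball. In that case $w_{A,\lambda}$ is the derivative along $e$ of a Schwartz function. Since $h_u(B)$ is constant along $e$, the integral vanishes. For large $R$ this proves (a).

*Step 2: reduction to ties.* We may now assume that there are $x_j\in B$ with $|x_j-a_j|\le C_0/R$ for all $j\le s$. By (P1), there are bounded $e_j\in V$ equal to $1$ at $a_j$ and $x_j$, and to $0$ elsewhere on $A\cup B$. In particular, $\langle e_j,\eta\rangle=\lambda_j$. Put
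$$\tilde\psi(\zeta)=\psi(\zeta)\prod_j\frac{\lambda_j}{\lambda_j+\langle e_j,\zeta\rangle},\qquad F(u)=\int\tilde\psi(\zeta)\,e^{-iM\langle u_A,\zeta\rangle}e^{i\langle u,\eta+\zeta\rangle}d\zeta.$$
Then $w_{A,\lambda}=-\partial_{e_1}\cdots\partial_{e_s}F$. For large $R$ we have $\psi/2\le\tilde\psi\le2\psi$, and the derivatives of $\tilde\psi$ of each order are uniformly bounded. Hence
$$|F(u)|\le C(1+\|u-Mu_A\|)^{-N-1}.\tag{3}$$

Let $Z=\{u\in V:u(x_1)=\dots=u(x_s)\}$. Write $u=u'+\sum_jv_je_j$, where $u'$ vanishes at $x_1,\dots,x_s$. The scores of the other instances of $B$ depend only on $u'$. So (1) gives
$$\int_Vh_u(B)\,w_{A,\lambda}(u)\,du=\alpha\int_ZF(u)\,\mathbf 1[u(x_1)=h_u(B)]\,du.\tag{4}$$
The Jacobian factor satisfies $c\le\alpha\le C$, because the coordinate change and its inverse are bounded.

*Step 3: positivity.* Fourier inversion gives
$$\int_ZF=(2\pi)^{\dim Z}\int_{Z^\perp-\eta}\tilde\psi(\zeta)\,e^{-iM\langle u_A,\zeta\rangle}d\zeta.\tag{5}$$
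Here $\zeta=\sum_j\lambda_j'\phi(x_j)-\eta$ with $\sum_j\lambda_j'=0$. On the support of $\tilde\psi$, we have $\lambda_j'=\lambda_j+\langle e_j,\zeta\rangle=O(R)$. By (P2), $\langle u_A,\eta\rangle=0$ and $u_A(x_j)=O(R^{-2})$. So the phase in (5) is $O(M/R)$. For $R\ge CM$ it follows that
$$\mathrm{Re}\int_ZF\ge c\int_{Z^\perp-\eta}\psi\ge0.\tag{6}$$
Suppose that $|x_j-a_j|\le c_0/R$ for all $j$, with $c_0\le C_0$ small. The choice $\lambda'=\lambda$ then gives $\|\zeta\|\le1/4$. In this case (6) is bounded below by a positive constant.

*Step 4: the other instances.* On a ball $\|u-Mu_A\|\le cM$, we have $|u/M-u_A|\le1/8$ on $\mathcal X$. By (3), the integral of $|F|$ over the part of $Z$ outside this ball is $O(1/M)$.

Suppose first that some instance of $B$ is farther than $r$ from $A$. By (P2), its score exceeds $u(x_1)$ throughout the ball. Then (4) is $O(1/M)$.

Otherwise, Lemma 1 gives $d(A,B)\le\sqrt q\,C_0/R$. Every instance of $B$ other than the $x_j$ is then close to a non-anchor of $A$, so $u_A\le-1/2$ there. The indicator in (4) equals $1$ on the part of $Z$ inside the ball. Thus (4) equals $\alpha\int_ZF+O(1/M)$. The hypothesis of (c) falls under this second case.

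Choose $M$ so that the error terms are at most $\kappa$, and then choose $R_0$. Claims (b) and (c) follow from (6). ∎

### A.3 The lower bound

Let $S$ be a $\delta$-separated sample. Take $R=C_2/\delta$ with $C_2>\max\{\sqrt q\,C_0,R_0\}$, where $R_0$ belongs to the constant $\kappa$ fixed below.

For each $s$, choose a maximal family of sample bags with $s$ anchors such that any two satisfy $\max_j|a_j-a_j'|>c_0/R$. Let $\mathcal N$ be the union of these families. Anchor tuples are Lipschitz functions of at most $L$ bounded coordinates, so $|\mathcal N|\le Cn$. A volume argument gives a constant $C_1$, independent of $\kappa$ and $R$, with the following property:

$(*)$ For every $B\in\mathcal D$, at most $C_1$ bags in $\mathcal N$ have all their anchors within $2C_0/R$ of $B$.

Set $\kappa=c_1/(2C_1)$, let $y_A$ be the label of $A$, and define
$$w=\sum_{A\in\mathcal N}y_Aw_A,\qquad g(B)=\int_Vh_u(B)\,\mathrm{Re}\,w(u)\,du.$$

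Let $(B,y)\in S$. By (a) and $(*)$, at most $C_1$ terms $yy_AG_A(B)$ are nonzero. By (b) and $\delta$-separation, each is at least $-\kappa$. By maximality and (c), one is at least $c_1-\kappa$. Hence
$$y\,g(B)\ge c_1/2.\tag{7}$$

Let $E=\int_V\|u\|\,|w(u)|\,du$. Since $h_u$ is positively homogeneous in $u$, the function $g/E$ is, on $S$, a limit of elements of $\mathrm{conv}(\pm H_U)$. It remains to bound $E$.

Put $v=(u(a_j)-u(a_s))_{j<s}$, so that $\langle u,\eta\rangle=R\langle\theta,v\rangle$. Integration by parts in $\theta$ gives
$$|w_A(u)|\le CR^s(1+R|v|)^{-s}\,|\check\psi(u-Mu_A)|.\tag{8}$$
By (P1), the map $u\mapsto v\in\mathbb R^{s-1}$ has a bounded right inverse. Also $M$ is now a constant, and $\check\psi$ decays rapidly. Let $p(u)=(1+\|u\|^2)^N$. Integration in $v$ gains a factor $R^{-(s-1)}$, so
$$\|pw_A\|_{L^1}\le CR,\qquad\|pw_A\|_{L^2}^2\le CR^{s+1}\le CR^{q+1}.$$
The first estimate gives $E\le CnR$.

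To use the second, note that multiplication by the polynomial $p$ does not enlarge Fourier supports. Suppose that the Fourier supports of $w_A$ and $w_{A'}$ meet. Then $\|\eta-\eta'\|\le2$ for some choices of $\lambda$ and $\lambda'$. Test this against the vector in (2), with $B=A'$. For large $R_0$, it shows that every anchor of $A$ is within $2C_0/R$ of $A'$.

By $(*)$, each $pw_{A'}$ is thus orthogonal to all but at most $C_1$ of the functions $pw_A$. Cauchy–Schwarz gives
$$E\le C\|pw\|_{L^2}\le C\sqrt{nR^{q+1}}.$$
Together with (7), the two bounds on $E$ prove the lower bound. ∎

### A.4 The upper bound

Constants in this part may depend on $\epsilon$. Fix a cube $Q$ of admissible $\tau$ with diameter less than $\gamma/2$. On $Q$ we have $d(B_\tau,B_{\tau'})\ge\|\tau-\tau'\|_\infty$.

Let $I=\{1,\ell+1,\dots,(q-1)\ell+1\}$. In both domains, every instance contains exactly one coordinate from $I$. Take a grid $\Gamma$ of spacing $2\delta$, with $|\Gamma|\asymp\delta^{-L}$, such that all blocks $z+\delta\{0,1\}^I$ with $z\in\Gamma$ lie in $Q$. For $f:\mathcal X\to\mathbb R$, define
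$$D_z(f)=\sum_{\omega\in\{0,1\}^I}(-1)^{|\omega|}\max_{x\in B_{z+\delta\omega}}f(x),$$
where $|\omega|$ is the number of ones.

*Step 1: discretization.* Partition $\mathcal X$ into cubes of side about $\delta^\epsilon$. On each cube, replace $u\in U$ by its Taylor polynomial of degree $\lceil(L+1)/\epsilon\rceil$, and round the coefficients to multiples of $\delta^{L+1}$. The uniform error is at most $C\delta^{L+1}$. The resulting family $\mathcal F$ satisfies
$$H:=\log(8|\mathcal F|)\le C\delta^{-\epsilon\ell}\log(1/\delta).$$
Since $U$ is uniformly Lipschitz, $|D_z(f)|\le C\delta$ for $f\in\mathcal F$.

*Step 2: counting ties.* Fix $f\in\mathcal F$ and the coordinates outside $I$. The maximum over the bag has the form $\max_{i\in I}f_i(\tau_i)$, where $f_i$ is the maximum over the instances containing coordinate $i$. Therefore
$$D_z(f)=-\int_{-C}^{C}\prod_{i\in I}\Big(\mathbf 1[f_i(z_i)\le t]-\mathbf 1[f_i(z_i+\delta)\le t]\Big)dt.$$
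The function $f$ is piecewise polynomial of bounded degree. So for each $t$, the indicator $\mathbf 1[f_i\le t]$ changes value at most $C\delta^{-\epsilon}$ times. The sum of $|D_z(f)|$ over the grid coordinates in $I$ is thus at most $C\delta^{-\epsilon q}$. There are $O(\delta^{q-L})$ choices of the other coordinates. Hence
$$\sum_{z\in\Gamma}D_z(f)^2\le C\delta^{q+1-L-\epsilon q}.\tag{9}$$

*Step 3: random labels.* Let $n'=cn$, with $c$ so small that $n'\le|\Gamma|$ and $2^{q+1}n'\le m$. If $n'<8$, two oppositely labeled bags at distance of order $\delta$ have margin $O(\delta)=O(\delta/n)$, and we are done.

Otherwise, let the $\xi_z$ be independent, equal to each of $\pm1$ with probability $n'/(2|\Gamma|)$, and zero otherwise. By Chebyshev's inequality, the number of nonzero $\xi_z$ lies in $[n'/2,2n']$ with probability at least $1/2$. By (9), Bernstein's inequality and a union bound, with probability at least $3/4$,
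$$\max_{f\in\mathcal F}\Big|\sum_z\xi_zD_z(f)\Big|\le C\Big(\sqrt{n\delta^{q+1-\epsilon q}H}+\delta H\Big).$$
Fix an outcome with both properties.

For every $z$ with $\xi_z\ne0$, put the bags $B_{z+\delta\omega}$ into the sample with labels $\xi_z(-1)^{|\omega|}$. This sample is $\delta$-separated and has at most $m$ bags. For every $g\in\mathrm{conv}(\pm H_U)$, the sample average of $y\,g(B)$ is at most
$$\frac Cn\Big(\sqrt{n\delta^{q+1-\epsilon q}H}+\delta H\Big)+C\delta^{L+1}.$$
The margin is at most this average, and $\delta^{L+1}\le\delta/n$. Rescaling $\epsilon$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

*Case 1.* Functions in the Gaussian space are real analytic. Hence the vectors $\Phi(z)$, with $z$ in the given ball, span a dense subspace of $\mathbb H$. Approximate each required monomial within $\epsilon_0/2$ by a finite combination of them. Moving the finitely many centers slightly changes these combinations by less than $\epsilon_0/2$ in $C^1(\mathcal X)$. So every sufficiently fine net spans a rich space.

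*Case 2.* Every instance is an anchor, so the indicator in (4) is identically $1$ on $Z$. We may take $u_A=0$ and omit Step 4. Only (P1) is needed, so by Lemma 2 it suffices to show that the span is Hermite.

We use the finite witness theorem (Amir et al., 2023, Theorem 3.4). It implies the following. If $F:\mathbb R^D\times\mathbb R^\ell\to\mathbb R$ is analytic, then for almost all $z_1,\dots,z_{2D+1}$ and all $a,b\in\mathbb R^D$, the equalities $F(a;z_i)=F(b;z_i)$ for all $i$ imply $F(a;\cdot)=F(b;\cdot)$.

Apply it with $D=k(2\ell+1)$ to
$$F\big((x_j,b_j,v_j)_{j\le k};z\big)=\sum_{j\le k}\big(b_jK(z,x_j)+\langle v_j,\nabla_xK(z,x_j)\rangle\big).$$
Any linear combination of values and gradients at $2k$ distinct points is a difference of two functionals of this form. If it vanishes on all $\Phi(z_i)$, it therefore vanishes on $\mathbb H$. Since $\mathbb H$ is dense in $C^\infty(\mathbb R^\ell)$, its coefficients are zero. This is the Hermite property. ∎

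## Appendix C. Proofs of Theorem 4 and Corollary 5

We write $h_u(x)=\max_ju(x_j)$ for $x\in\Omega$, and we may assume that $\Omega_0$ is symmetric. Let $\mathcal E$ be the space of smooth symmetric real functions on $\Omega$, with the $C^\infty$ topology. Let $\mathcal C\subseteq\mathcal E$ be the convex cone of functions that agree on $\Omega_0$ with $\int h_u\,dW$, for some measure $W\ge0$ on $\mathbb H$ with $\int\|u\|\,dW<\infty$. By homogeneity, Theorem 4 says that $\mathcal C=\mathcal E$.

The expected maximum of a Gaussian vector is a smooth function of its mean and its nonsingular covariance. For a subspace $V$ of dimension $N$, put
$$W_V(u)=(1+\|u\|)^{-N-2},\qquad G_V(x)=\int_Vh_u(x)W_V(u)\,du.$$
In polar coordinates, $G_V$ is a constant multiple of $\mathbb E\,h_u$ for a standard Gaussian $u\in V$. So $G_V$ is smooth wherever the $k$ evaluations are linearly independent on $V$.

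In the next two lemmas, $V$ is the Hermite space $e^{-|x|^2/2\sigma^2}P\subset\mathbb H$.

**Lemma 4.** *$G_V$ is an interior point of $\mathcal C$.*

*Proof.* We construct a continuous linear map $G\mapsto w_G$, from $\mathcal E$ to the real Schwartz functions on $V$, such that $\int h_uw_G\,du=G$ on $\Omega_0$. Then $|w_G|\le W_V$ for all $G$ near $0$, and so $G_V+G\in\mathcal C$.

Let $\Lambda=\{\lambda\in\mathbb R^k:\sum_j\lambda_j=0\}$, and let $\Lambda^*$ be the part with no zero coordinate. Fix a symmetric $\beta\in C_c^\infty(\Lambda^*)$ with integral $1$. Put $\eta(x,\lambda)=\sum_j\lambda_j\phi(x_j)$.

Permutations act freely on $\Omega\times\Lambda^*$, so the quotient $\mathcal M$ is a manifold. By the Hermite property, $\eta$ induces an injective immersion of $\mathcal M$ into $V$. Let $Y\subset\mathcal M$ be the image of $\Omega_0\times\mathrm{supp}\,\beta$, and let $\mathcal M_0$ be a relatively compact open neighborhood of $Y$. Then $\eta$ embeds $\mathcal M_0$.

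Let $\Sigma$ be the set of values $\eta(x,\lambda)$ over those $(x,\lambda)\in\Omega_0\times\Lambda$ that do not represent a point of $\mathcal M_0$. It is closed, because $\eta$ is proper on $\Omega_0\times\Lambda$. It is disjoint from $\eta(Y)$, by the Hermite property.

Take a tubular neighborhood $O$ of $\eta(\mathcal M_0)$, with projection $\pi:O\to\mathcal M_0$. Take $\chi\in C_c^\infty(O\setminus\Sigma)$ equal to $1$ near $\eta(Y)$, and set
$$\Theta=\chi\cdot\Big(G(x)\beta(\lambda)\prod_j\lambda_j\Big)\circ\pi.$$
For $x\in\Omega_0$, the function $\lambda\mapsto\Theta(\eta(x,\lambda))$ belongs to $C_c^\infty(\mathbb R^k)$. It vanishes near $\Lambda\setminus\Lambda^*$, and it equals $G(x)\beta(\lambda)\prod_j\lambda_j$ on $\Lambda$. Up to a constant, it is the Fourier transform of the image of $\check\Theta(u)\,du$ under $u\mapsto(u(x_j))_j$.

The Fourier transform of $\max_jv_j$ is supported in $\Lambda$, since $\sum_j\partial_j\max=1$. By (1), near $\Lambda^*$ it is a nonzero constant times Lebesgue measure on $\Lambda$ divided by $\prod_j\lambda_j$. Hence, for a constant $c'\ne0$,
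$$\int_Vh_u(x)\check\Theta(u)\,du=c'\int_\Lambda\frac{\Theta(\eta(x,\lambda))}{\prod_j\lambda_j}\,d\lambda=c'G(x).$$
Take $w_G=\mathrm{Re}(\check\Theta/c')$. ∎

**Lemma 5.** *$\mathcal C$ is dense in $\mathcal E$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that a continuous linear functional $\nu$ that is nonnegative on $\mathcal C$ is zero. Continuity gives $|\nu(G)|\le C\|G\|_{C^d(\Omega_1)}$ for some $d$ and some relatively compact open $\Omega_1\subset\Omega$. The points of every tuple in $\Omega_1$ lie in a fixed ball and are more than some $b>0$ apart.

Let $f_1,\dots,f_k$ be smooth functions bounded by $1/2$ in absolute value, with disjoint supports of diameter less than $b$. Extend them to a finite smooth family $(f_i)$, with supports of diameter less than $b$, such that $\sum_if_i^2=1$ on the ball. To do so, multiply a quadratic partition of unity by $(1-\sum_{j\le k}f_j^2)^{1/2}$.

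Let $\xi=\sum_ig_if_i$ with independent standard normal $g_i$. For $x\in\Omega_1$, the values $\xi(x_j)$ are independent and standard normal. Put
$$\Psi(v)=\mathbb E\max_{j\le k}(v_j+g_j),\qquad G_f(x)=\Psi(f(x_1),\dots,f(x_k)).$$
For smooth $f$, we have $G_f=\mathbb E\,h_{f+\xi}$ on $\Omega_1$. Approximate $f$ and the $f_i$ by elements of $\mathbb H$, and add a small independent Gaussian element of $V$. This gives elements of $\mathcal C$ converging to $G_f$ in $C^d(\Omega_1)$. Thus $\nu(G_f)\ge0$ for every smooth $f$.

Constant functions $f$ give $\nu(1)=0$. The function $\mathbb E\,G_\xi$ is constant on $\Omega_1$, so $\mathbb E\,\nu(G_\xi)=0$. By nonnegativity and continuity, $\nu(G_f)=0$ on the span of the $f_i$.

Put $f=\sum_{j\le k}t_jf_j$ and differentiate once in each $t_j$ at $0$. The supports are disjoint, so
$$\partial_1\cdots\partial_k\Psi(0)\cdot\nu\Big(\sum_{\pi\in S_k}\prod_jf_j(x_{\pi(j)})\Big)=0.$$
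By (1), the first factor is $\pm\int(2\pi)^{-k/2}e^{-kt^2/2}dt\ne0$. The symmetrized products span a dense subspace of $\mathcal E$, by a partition of unity and the density of tensor products. Hence $\nu=0$. ∎

*Proof of Theorem 4.* Let $G\in\mathcal E$. The open set $2G-\mathrm{int}\,\mathcal C$ is nonempty by Lemma 4, so it meets $\mathcal C$ by Lemma 5. Thus $G$ is the midpoint of two elements of $\mathcal C$. ∎

*Proof of Corollary 5.* Let $V$ now be a rich subspace, and let $\Omega_0$ consist of all orderings of the bags of size $k$ in $\mathcal D$. By (P1), $G_V$ is smooth near the compact set $\Omega_0$. Apply Theorem 4 to $-G_V$ times a symmetric cutoff. This gives a fixed finite measure $W\ge0$ on $U$ with $\int h_u\,dW=-G_V$ on $\Omega_0$.

Let $w$ and $g$ be as in Appendix A.3. By (8), $|w|\le C_3nR^q\,W_V$ for a constant $C_3$. Therefore the measure
$$W+\Big(W_V+\frac{\mathrm{Re}\,w}{C_3nR^q}\Big)du$$
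is nonnegative, and the integral of $\|u\|$ against it is at most $C$. On $\Omega_0$ it represents $g/(C_3nR^q)$. By (7), normalization gives margin at least $c/(nR^q)$, which is of order $\delta^q/n$. The upper bound follows from $\rho^+\le\rho^\pm$ and Theorem 1. ∎
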